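# On exact infinitesimal contraction criteria for hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burden, Libby, and Coogan gave a sufficient condition for contraction of hybrid systems, stated with one fixed norm per mode. We let the norms depend on state and time and determine exactly what the resulting test certifies. Our converse theorems cover time-varying systems with transverse guards, consistent resets, and bounded reset frequency and saltation matrices, on a trapping region that is bounded over bounded times. If simultaneous guard crossings have zero frequency, exponential contraction is equivalent to the existence of a smooth Riemannian contraction metric. For any frequency, provided each order of resolving such a crossing occurs on nearby trajectories, a smooth Finsler contraction metric exists if and only if contraction persists under small inputs. In both cases the optimal rates agree. In dimension $n$, with simultaneous crossings of frequency $\nu$, Riemannian metrics lose at most $(\nu/2)\log n$ in rate, and this bound is attained for every $n\ge2$.

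## I. Introduction

The trajectories of a *contractive* system approach one another exponentially. For a smooth differential equation, it suffices to find a Riemannian or Finsler metric in which the linearized flow shrinks tangent vectors [3], [4]. Under suitable bounds on derivatives, such a metric exists whenever the system is contractive [5], [6].

Sufficient conditions are also known for Filippov systems [7], for time-dependent switching [8], for resets with a dwell time [9], and, in a transverse sense, for hybrid limit cycles with a fixed mode sequence [10]. The closest work is that of Burden, Libby, and Coogan [1], [2], which restricts neither mode sequence nor dwell time. Their main theorem fixes a norm in each mode, bounds the matrix measures of the Jacobians, and requires the saltation matrices to be nonexpansive. Their necessity theorem concerns non-overlapping guards and a distance estimate without overshoot in those same norms. The conditions are not necessary for contraction itself: $\dot x=-x/(1+x^2)$ contracts on $(-2,2)$, although its Jacobian is positive for $|x|>1$. They suggest state-dependent metrics as an extension. We know of no converse theorem for such metrics in this class of systems.

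This paper extends the test to state- and time-dependent metrics (Theorem 1) and proves converses (Theorem 2). The converses require a trapping region that is bounded over bounded times, and uniform bounds on resets (Assumption 3). The outcome depends on the frequency $\nu$ of *ties*, the points where several guards are reached at once.

- If $\nu=0$, smooth Riemannian metrics certify every rate above the true contraction rate.
- For any $\nu$, if every resolution of a tie occurs on nearby trajectories (Assumption 4), the optimal rate of smooth Finsler metrics equals the optimal rate that persists under small inputs.
- In dimension at most $n$, metrics of degree $2k$ lose at most $\frac{\nu}{2k}\log\binom{n+k-1}{k}$ relative to arbitrary continuous metrics.

Theorem 3 shows that these distinctions are unavoidable. The Riemannian loss is attained, no fixed degree suffices, and a system whose trajectories all merge in finite time may have no contraction metric at all.

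Several ideas come from neighboring problems. The link between smooth Lyapunov functions and robustness was established for stability of sets in hybrid systems by Cai, Teel, and Goebel [11]. For a fixed finite family of matrices, the approximation constants that appear below are due to Ando and Shih [12] and to Parrilo and Jadbabaie [13]. Convex polynomial certificates and the absence of degree bounds are treated in that setting by Ahmadi and Jungers [14]. Our smoothing step uses separation by measures in the manner of Sullivan [15] and Vinter [16]. What has to be added here is a passage from the intrinsic distance to the several linearizations at a tie, and from these to one smooth metric.

Section IV contains the main results and the construction of metrics. Section V gives the examples, and Section VI completes the proof of necessity.

## II. Notation

We write $|\cdot|$ for the Euclidean norm and $r^+=\max\{r,0\}$. The symbol $\|\cdot\|$ denotes the induced matrix norm, or any fixed norm on a finite-dimensional space of polynomials. A *form* is a homogeneous polynomial. If $S$ is a set of time–state pairs, $S(t)$ is its slice at time $t$.

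## III. Preliminaries

### 1) Components

A hybrid system $\mathcal H$ has finitely many modes and edges. Mode $j$ has state space $\mathbb R^{n_j}$ and vector field $F_j(t,x)$. An edge $e$ from $j$ to $j'$ has a guard function $g_e(t,x)\in\mathbb R$ and a reset $R_e(t,x)\in\mathbb R^{n_{j'}}$. Put
$$X_j=\{(t,x):t\ge0,\ g_e(t,x)\ge0\text{ for all }e\text{ leaving }j\},\qquad X=\coprod_jX_j .$$
The guard $G\subset X$ is the set where some $g_e$ vanishes. It is the union of given closed sets $G_e\subset X_j\cap\{g_e=0\}$ on which the edges are enabled. A *tie* is a point lying in at least two of the $G_e$. For $z=(t,x)$ we write $R_ez=(t,R_e(t,x))$.

An *execution* on $[s,t]$ consists of times $s=t_0\le\dots\le t_{r+1}=t$, a *word* $e_1\cdots e_r$ of edges, and arcs $x_i$ on $[t_i,t_{i+1}]$. Each arc solves the differential equation of its mode and has its graph in $X$, and
$$(t_i,x_{i-1}(t_i))\in G_{e_i},\qquad x_i(t_i)=R_{e_i}(t_i,x_{i-1}(t_i)).$$
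An execution is *complete* if it ends outside $G$. One of duration zero is a *chain*.

Fix a relatively open set $C\subset X$ such that $C$ and its closure $\overline C$ are forward invariant under executions. The choice $C=X$ is allowed.

**Assumption 1 (components).**

1. $F_j$ and $D_xF_j$ are continuous on $\mathbb R\times\mathbb R^{n_j}$, with $\|D_xF_j\|\le L$, and $g_e,R_e$ are $C^1$.
2. $\dot g_e:=D_tg_e+D_xg_e\,F_j<0$ on $G_e\cap\overline C$.

We denote the flow of $F_j$ by $\phi_j(t,s,x)$. By transversality, an arc in $\overline C$ cannot continue past its first guard point.

### 2) Trajectories and flow

**Assumption 2 (flow).**

1. Starting in $\overline C$, it is impossible to perform infinitely many resets in bounded time.
2. All complete chains from a given point of $\overline C$ have the same endpoint.

It follows that complete executions on $[s,t]$ from $(s,x)\in\overline C$ exist and share one endpoint, denoted $\phi(t,s,x)$. Their linearizations can differ. The *saltation matrix* of $e$ at $z$ is
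$$\Xi_e(z)=D_xR_e+\frac{\big(F_{j'}(R_ez)-D_xR_e\,F_j-D_tR_e\big)D_xg_e}{\dot g_e}.$$
The *transition matrix* $\Phi_\chi$ of an execution $\chi$ is obtained by solving $\dot w=D_xF_j\,w$ along arcs and applying $\Xi_e$ at resets.

An *input* is a family $u=(u_j)$ of continuous functions of time, with $|u(t)|=\max_j|u_j(t)|$. The system $\mathcal H^u$ has vector fields $F_j+u_j$ and the same guards and resets.

Assumptions 1 and 2 are in force from now on.

**Lemma 1.** *Let $\chi^i$ be executions of $\mathcal H^{u^i}$, where $u^i\to0$ uniformly on their time intervals. Suppose their initial points converge to $z\in\overline C$ and their final times converge. Then a subsequence has a common word, and its reset times and arcs converge to those of an execution of $\mathcal H$ from $z$.*

*Proof.* As long as infinitely many of the remaining executions have an $r$-th reset, pass to a subsequence on which its edge is constant and its time converges. By continuous dependence and closedness of $X$ and $G_e$, the portions up to that reset converge to an execution of $\mathcal H$. By Assumption 2.1 this procedure stops at some $r$. The final arcs then converge as well. ∎

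**Lemma 2.** *Let $\chi$ be an execution on $[s,t]$ from $(s,x)\in\overline C$. There are $C^1$ functions $t_i(x')$ and $x_i(\tau,x')$, defined for $x'$ near $x$, that give the reset times and arcs of any execution on $[s,t]$ from $x'$ with the same word. The endpoint map $\psi=x_r(t,\cdot)$ satisfies $D\psi(x)=\Phi_\chi$. Also*
$$Dt_i(x)=-D_xg_{e_i}\,\Phi_i/\dot g_{e_i},\tag{1}$$
*where $\Phi_i$ is the transition matrix up to just before the $i$-th reset.*

*Proof.* Solve the equations $g_{e_i}=0$ successively by the implicit function theorem. The chain rule gives the derivatives; this is the classical saltation computation [17], [1, Prop. 2]. An execution on $[s,t]$ is determined by its initial point and word. Thus, as $x'\to x$, executions with the given word converge to $\chi$ by Lemma 1, and their reset times are the locally unique solutions just found. ∎

### 3) Intrinsic distance

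A *metric* is a continuous function $N(z,w)$, for $z\in C$, that is a norm in $w$. It is *uniform* if $K^{-1}|w|\le N(z,w)\le K|w|$ for some $K$. It has *degree $2k$* if $N^{2k}$ is a form in $w$ with $C^\infty$ coefficients. Degree two means smooth Riemannian.

Write $x\sim_t y$ if $\phi(t,t,x)=\phi(t,t,y)$. Following [18] and [1], define
$$d^N_t(\xi,\zeta)=\inf\sum_i\int N(t,\gamma_i(r),\gamma_i'(r))\,dr\in[0,\infty].$$
The infimum is over finite sequences of Lipschitz curves in $C(t)$ leading from $\xi$ to $\zeta$, with consecutive endpoints related by $\sim_t$. We write $d_t$ when $N=|w|$. These distances do not depend on the input.

**Remark 1 (admissible curves).** Unlike the paths in [1], ours cannot enter $\{g_e<0\}$. Some such restriction is needed. Take two scalar modes with $\dot x=-1$, the guard $x\le0$ in the first, and the reset $2\arctan x$ into the second. The Jacobians vanish and $\Xi=1$. Yet a path through $x<0$ puts the points $0$ and $-2\arctan\varepsilon$ of the second mode within distance $\varepsilon$, while ten time units later they are $2\arctan\varepsilon$ apart.

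**Lemma 3.** *Let $f:[0,\ell]\to\mathbb R$ be continuous. If countably many graphs of $M$-Lipschitz functions on intervals cover its graph, then $|f(\ell)-f(0)|\le M\ell$.*

*Proof.* Partition $[0,\ell]$ into Borel sets $A_i$ on which $f$ agrees with the $i$-th function. The outer measure of $f(A_i)$ is at most $M$ times the measure of $A_i$. Hence the interval $f([0,\ell])$ has length at most $M\ell$. ∎

**Proposition 1.** *Let $\gamma$ be a Lipschitz curve in $C(s)$ from $\xi$ to $\zeta$, of $N$-length $\ell$. Suppose that, for every complete execution on $[s,t]$ from a point of $\gamma$, the transition matrix has $N$-operator norm at most $M$. Then $d_t^N(\phi(t,s,\xi),\phi(t,s,\zeta))\le M\ell$.*

*Proof.* We first show that $y_i\to y$ in $C(t)$ implies $d^N_t(y_i,y)\to0$. Use induction on the length of the longest chain from $y$, which is finite by Lemma 1. Follow the segment from $y_i$ toward $y$, stopping at the first point $y_i'$ that lies in the guard or equals $y$. For large $i$ this segment lies in $C(t)$, and its length tends to zero. Any subsequence has a further subsequence on which either $y_i'=y$, or $y_i'\in G_e(t)$ for one fixed $e$. In the second case $y\in G_e(t)$, and the induction hypothesis applies to $R_e(t,y_i')\to R_e(t,y)$.

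Parametrize $\gamma$ by $N$-arclength and put
$$f(r)=d_t^N\big(\phi(t,s,\xi),\phi(t,s,\gamma(r))\big).$$
The preceding paragraph and Lemma 1 show that $r\mapsto\phi(t,s,\gamma(r))$ is continuous for $d^N_t$. So $f$ is finite and continuous.

For a word $\sigma$, let $A_\sigma$ be the set of $r$ for which a complete execution from $\gamma(r)$ has that word. Fix $\varepsilon>0$. At $r\in A_\sigma$, take $\psi$ from Lemma 2. The point $\psi(\gamma(r))$ lies off the guard, so $C(t)$ contains a ball around it. By continuity of $N$ and $D\psi$, the function
$$r'\mapsto d^N_t\big(\phi(t,s,\xi),\psi(\gamma(r'))\big)$$
is $(M+\varepsilon)$-Lipschitz on an interval around $r$. It equals $f$ at the points of $A_\sigma$ in that interval. Countably many such intervals cover $A_\sigma$, and there are countably many words. Apply Lemma 3 and let $\varepsilon\to0$. ∎

### 4) Hypotheses for the converse results

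**Assumption 3 (trapping and uniform bounds).**

1. Each set $\overline C\cap\{t\le T\}$ is compact. There is a continuous $\varepsilon_0(t)>0$ such that, whenever $|u(t)|\le\varepsilon_0(t)$, both $C$ and $\overline C$ are forward invariant for $\mathcal H^u$, and executions starting in $\overline C$ lie in $C$ at all later times.
2. For some $B\ge1$, executions of $\mathcal H$ in $\overline C$ of duration at most one have at most $B$ resets, and $\|\Xi_e\|\le B$ on $G_e\cap\overline C$.

Under this assumption, executions in $\overline C$ of duration at most one satisfy
$$\|\Phi_\chi\|\le\Lambda:=e^LB^B.$$

**Remark 2 (dwell time).** Resets may still be arbitrarily close together or simultaneous. Call the system *periodic* if its data, $C$, and $\varepsilon_0$ have a common period. In that case Assumption 3.2 follows from Lemma 1 and compactness.

**Assumption 4 (every order occurs).** Let $z\in C\cap G$ have positive time coordinate, and let $\sigma$ be the word of a complete chain from $z$. Every neighborhood of $z$ contains a nonempty open subset of $X\setminus G$ from each point of which some execution has word $\sigma$.

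**Remark 3 (independent guards).** Assumption 4 holds at a standard corner of the kind studied in [19]. There, resets are identities, the mode records which of the surfaces $g_1=0,\dots,g_q=0$ have been crossed, and each $g_i$ not yet crossed has negative derivative along the current vector field. Suppose the differentials $Dg_i$ are independent. Then the order $\sigma$ is realized from points with $g_{\sigma(i)}$ close to $\delta M^i$, where $M$ exceeds twice the largest ratio of crossing speeds and $\delta$ is small.

## IV. Main result

The infinitesimal conditions on a metric $N$ are
$$\limsup_{h\downarrow0}\frac{N\big(t+h,\phi_j(t+h,t,x),D_x\phi_j(t+h,t,x)w\big)-N(t,x,w)}{h}\le cN(t,x,w)\tag{2}$$
on $C\setminus G$, and
$$N(R_ez,\Xi_e(z)w)\le N(z,w)\tag{3}$$
on $C\cap G_e$, for all $w$ and $e$. A uniform metric satisfying both is a *certificate of rate $c$*.

**Theorem 1.** *Under Assumptions 1 and 2, if a metric $N$ satisfies (2) and (3), then*
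$$d_t^N(\phi(t,s,\xi),\phi(t,s,\zeta))\le e^{c(t-s)}d_s^N(\xi,\zeta)$$
*for all $t\ge s\ge0$ and $\xi,\zeta\in C(s)$.*

*Proof.* Along the linearization of any execution in $C$, the quantity $e^{-ct}N$ does not increase on arcs, by (2), or at resets, by (3). Apply Proposition 1 to each curve in a sequence joining $\xi$ to $\zeta$. Equivalent endpoints have the same image under the flow, so the estimates add. ∎

**Remark 4 (fixed norms).** For $N=|w|_j$, condition (2) is the matrix measure bound and (3) is the saltation bound of [1, Thm. 1]. The hypothesis on support sets of paths [1, Assumption 2.3] is not needed. The proof uses our Assumption 2 only to obtain a continuous flow that respects $\sim_t$ and has finitely many resets in finite time. It applies equally if these properties are assumed directly, as in [1].

To describe what certificates can achieve, consider the estimate
$$d_t(\phi(t,s,\xi),\phi(t,s,\zeta))\le Ke^{c(t-s)}d_s(\xi,\zeta)\qquad(t\ge s\ge0,\ \ \xi,\zeta\in C(s)).\tag{4}$$
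Each of the following rates is the infimum, possibly $-\infty$, of the numbers $c$ with the stated property.

| Rate | Property of $c$ |
|---|---|
| $c_{\rm traj}$ | (4) holds for some $K$. |
| $c_{\rm rob}$ | For some continuous $\varepsilon(t)>0$, every $\mathcal H^u$ with $\lvert u(t)\rvert\le\varepsilon(t)$ satisfies Assumptions 1 and 2, and satisfies (4) with some $K=K(u)$. |
| $c_{\rm var}$ | For some $K$, all executions in $\overline C$ satisfy $\lVert\Phi_\chi\rVert\le Ke^{c(t-s)}$. |
| $c_{\rm met}$ | There is a certificate of rate $c$. |
| $c_k$ | There is a certificate of rate $c$ and degree $2k$. |

We call $\mathcal H$ *contractive* if $c_{\rm traj}<0$, and *robustly contractive* if $c_{\rm rob}<0$.

The *tie frequency* $\nu$ is the infimum of those $\nu'$ for which, with some constant $B'$, every execution in $\overline C$ on $[s,t]$ resets at ties at most $B'+\nu'(t-s)$ times. Assumption 3 gives $\nu\le B$. Let $n=\max_jn_j\ge1$, let $m\ge1$ bound the number of edges enabled at one point, and put
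$$D_k=\min\Big\{m,\binom{n+k-1}{k}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3:*

*(a)* $c_{\rm traj}\le c_{\rm rob}\le c_{\rm met}=c_{\rm var}$.

*(b) For every $k\ge1$,*
$$c_{\rm met}\le c_k\le c_{\rm met}+\frac{\nu}{2k}\log D_k .$$

*(c) If $\nu=0$, all these rates coincide. In particular, $c_1=c_{\rm traj}$.*

*(d) If Assumption 4 holds, then $c_{\rm rob}=c_{\rm met}=\lim_{k\to\infty}c_k$.*

*For a periodic system, the same statements hold with certificates required to have the same period and $\varepsilon$ required to be constant.*

Parts (c) and (d) are proved in Section VI. Parts (a) and (b) rest on a construction that begins with the following lemma, whose proof is the determinant argument of Kiefer and Wolfowitz [20].

**Lemma 4.** *Let $V_e$ be at most $m$ forms of degree $2k$ in at most $n$ variables, each a sum of squares. There are weights $\pi_e\ge0$ with $\sum_e\pi_e\le D_k$ such that $\sum_e\pi_eV_e\ge V_{e'}$ for every $e'$.*

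*Proof.* Unit weights give the bound $m$. For the other bound, represent $V_e$ by positive semidefinite Gram matrices $Q_e$ on the monomials of degree $k$. Restrict them to the range of $\sum Q_e$, which has dimension $r\le\binom{n+k-1}{k}$. The case $r=0$ is trivial. Otherwise let $Q$ maximize $\log\det$ over their convex hull. Differentiating toward $Q_e$ gives $\operatorname{tr}(Q^{-1}Q_e)\le r$, and hence $Q_e\preceq rQ$. ∎

For a field of forms $V(z,w)$, let $V'$ denote the derivative of its coefficients along the flow. Its derivative along the linearized flow is
$$\dot V=V'+D_wV\,D_xF_j\,w .$$

**Proposition 2.** *Under Assumptions 1–3, let $p=2k$ and $\lambda>c_{\rm var}+(\nu/p)\log D_k$. There is a smooth field $V$ of forms of degree $p$ that, on $\overline C$, is convex in $w$, is uniformly comparable to $|w|^p$, and satisfies*
$$\dot V<p\lambda V,\qquad V(R_ez,\Xi_e(z)w)<V(z,w)\quad(z\in G_e)\tag{5}$$
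*for $w\ne0$. For a periodic system, $V$ can be given the same period.*

*Proof.* Choose $c>c_{\rm var}$, $\nu'>\nu$, $D>D_k$, and $\lambda_0<\lambda$ such that
$$\eta:=p(\lambda_0-c)-\nu'\log D>0.$$
Let $K$ and $B'$ be constants corresponding to $c$ and $\nu'$. Fix a time window and put $Z=\overline C\cap\{T_0\le t\le T_1\}$.

*Step 1: a Borel solution on $Z$.* From $z=(t,x)\in Z$, flow until the guard or the time $T_1$ is first reached. Call the resulting point $z^*$ and its time $t^*$. Let $\Psi(\tau)$ be the transition matrix along this arc from $t$ to $\tau$. Define
$$V(z,w)=\int_t^{t^*}e^{-p\lambda_0(\tau-t)}|\Psi(\tau)w|^p\,d\tau+e^{-p\lambda_0(t^*-t)}V(z^*,\Psi(t^*)w),\tag{6}$$
$$V(z^*,w)=|w|^p+\sum_{e:\,z^*\in G_e}\pi_e(z^*)\,V(R_ez^*,\Xi_e(z^*)w).\tag{7}$$
If just one edge is enabled, its weight is one. At a tie, take the first nonnegative rational weight vector, in a fixed enumeration, that has sum at most $D$ and makes the sum in (7) dominate each $V(R_ez^*,\Xi_ew)$.

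The recursion has bounded depth by Assumption 3.2. By induction, each $V(z,\cdot)$ is convex and a sum of squares. So the required weights exist, by rounding up those of Lemma 4. The coefficients of $V$ are Borel, since $t^*$ is lower semicontinuous and domination can be tested at rational $w$.

The definition gives
$$\dot V=p\lambda_0V-|w|^p,\qquad V(z,w)-V(R_ez,\Xi_ew)\ge|w|^p.\tag{8}$$
On an arc reduced to a point, we use the first identity to define $V'$. The Hessian $D_w^2V$ is positive definite for $w\ne0$, because $V$ is a convex form plus a positive multiple of $|\Psi(t^*)w|^p$.

Next we bound $V$ independently of the window. Using the second term of (6) if $t^*-t\le1$, and the integral otherwise, we get
$$V\ge\alpha|w|^p,\qquad\alpha=e^{-p(|\lambda_0|+L)}.$$
For an upper bound, fix $w$ and unfold the recursion. At each tie, bound the weighted sum by $D$ times its largest form value. This selects one execution. It bounds $V(z,w)$ by an integral along that execution, one term for each reset, and a final term. At time $\tau$, the integrand and each such term are at most
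$$D^{B'+\nu'(\tau-t)}e^{-p\lambda_0(\tau-t)}K^pe^{pc(\tau-t)}|w|^p=K^pD^{B'}e^{-\eta(\tau-t)}|w|^p .$$
Therefore
$$V\le\beta|w|^p,\qquad\beta=K^pD^{B'}\Big(\frac1\eta+\frac{B}{1-e^{-\eta}}+1\Big).$$

*Step 2: approximation in measure.* We claim that for every finite Borel measure $\hat\mu$ on $Z$, the integral
$$\int_Z\big(\|W-V\|+\|W'-V'\|\big)\,d\hat\mu\tag{9}$$
can be made arbitrarily small by a smooth field $W$ of forms.

Work in one mode, in the $C^1$ coordinates $(t,y)$ with $y=\phi_j(T_0,t,x)$. The prime then denotes $\partial_t$. For fixed $y$, let $I_y$ be the set of $t$ with $(t,y)\in Z$. The times at which this orbit lies in $G_e\cap Z$ form a compact set of simple zeros of $g_e$, hence a finite set. By invariance of $\overline C$, each component of $I_y$ ends at such a time or at $T_1$. Thus $I_y$ is a finite union of disjoint closed intervals, on each of which $V(\cdot,y)$ is $C^1$ by (6).

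Enumerate as $P_1,P_2,\dots$ the form-valued polynomials in $t$ with rational coefficients. For $\delta>0$, Weierstrass approximation shows that the sets
$$Y_i=\{y:\ \|P_i(t)-V(t,y)\|+\|P_i'(t)-V'(t,y)\|\le\delta\ \text{ for all }t\in I_y\}$$
cover $\mathbb R^{n_j}$. The complement of $Y_i$ is a projection of a Borel set. Such projections are measurable for the completion of every finite Borel measure [21, Thm. 21.10].

Hence there are finitely many disjoint compact sets $S_i\subset Y_i$ whose union misses at most $\delta$ of the $y$-marginal of $\hat\mu$. Take smooth cutoffs $0\le\theta_i\le1$ with disjoint supports and $\theta_i=1$ on $S_i$, and set
$$W=\sum_i\theta_i(y)P_i(t).$$
No derivative of $\theta_i$ occurs in $W'$. As the supports shrink to the $S_i$, dominated convergence bounds the limit of (9) in this mode by
$$\delta\hat\mu(Z)+\delta\sup_Z(\|V\|+\|V'\|).$$
Finally, $W$ is $C^1$ in $(t,x)$, so it can be approximated in $C^1$ on $Z$ by smooth fields. This proves the claim.

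*Step 3: a smooth solution on $Z$.* For $z\in Z$ and unit vectors $v,w$, consider the five quantities
$$W-\tfrac\alpha2,\quad 2\beta-W,\quad D_w^2W[v,v],\quad p\lambda_0W-\dot W,\quad W(z,w)-W(R_ez,\Xi_ew),$$
the last only for $z\in G_e$. Regard them as one function $\mathcal Q[W]$ on the disjoint union $\Omega$ of their compact domains. The map $\mathcal Q$ is affine, and $\mathcal Q[W]$ is continuous when $W$ is smooth. By Step 1, $\mathcal Q[V]$ is bounded, Borel, and everywhere positive.

Suppose no smooth $W$ has $\mathcal Q[W]>0$. Then the convex set of these functions misses the open cone of positive continuous functions on $\Omega$. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\Omega$ with
$$\int\mathcal Q[W]\,d\mu\le0\quad\text{for all smooth }W.$$
Let $\hat\mu$ be the sum of the images of $\mu$ under the maps to $z$ and, where it occurs, to $R_ez$. Then $\int|\mathcal Q[W]-\mathcal Q[V]|\,d\mu$ is at most a constant times (9). Step 2 yields $\int\mathcal Q[V]\,d\mu\le0$, a contradiction.

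*Step 4: joining the windows.* Let $W_i$ be a smooth solution on $[(i-1)T,(i+1)T]\cap[0,\infty)$. Choose a smooth $\theta\ge0$ supported in $(-1,1)$, with $|\theta'|\le2$, whose integer translates sum to one. Now put
$$V=\sum_{i\ge0}\theta(t/T-i)\,W_i .$$
Convexity and the two-sided bounds are preserved. So is the strict reset inequality, because resets do not change time. Moreover,
$$\dot V<p\lambda_0V+\frac{8\beta}{T}|w|^p\le\Big(p\lambda_0+\frac{16\beta}{\alpha T}\Big)V.$$
This gives (5) for large $T$.

In the periodic case, take $T$ to be a multiple of the period and the $W_i$ to be translates of $W_1$. Then $V$ is $T$-periodic. Averaging its finitely many translates by the period finishes the proof. ∎

*Proof of Theorem 2(a),(b).* A certificate of rate $c$ bounds $\|\Phi_\chi\|$ by a constant times $e^{c(t-s)}$ for executions in $C$. An execution in $\overline C$ lies in $C$ after an arbitrarily short initial portion, which contributes a factor of at most $\Lambda$. Thus $c_{\rm var}\le c_{\rm met}\le c_k$.

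For $V$ as in Proposition 2, $N=V^{1/p}$ is a certificate of rate $\lambda$. Hence $c_k\le c_{\rm var}+(\nu/2k)\log D_k$. Letting $k\to\infty$ gives $c_{\rm met}=c_{\rm var}$, and (b) follows.

Taking $u=0$ shows that $c_{\rm traj}\le c_{\rm rob}$. Finally, let $\lambda>c_{\rm var}$ and take $V$ from Proposition 2 with $k$ large. On each compact set $\overline C\cap\{i\le t\le i+1\}$, transversality and (5) are strict inequalities that depend continuously on the value $u(t)$. They therefore persist when $|u|\le\varepsilon_i$, for some $\varepsilon_i>0$. By Lemma 1, after decreasing $\varepsilon_i$, the number of resets in this window is bounded as well. Assumption 2.2 does not involve the vector fields.

Choose a positive continuous $\varepsilon(t)$ below these bounds and below the bound in Assumption 3.1. In the periodic case it can be constant. Theorem 1 then applies to every $\mathcal H^u$ with $|u|\le\varepsilon$. It gives (4) with rate $\lambda$, and with $K$ independent of $u$. So $c_{\rm rob}\le c_{\rm var}$. ∎

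**Remark 5 (summary).** Under Assumptions 1–3, a system with $\nu=0$ is contractive if and only if it has a smooth Riemannian certificate of negative rate. This includes all such systems with non-overlapping guards. Under Assumptions 1–4, a system is robustly contractive if and only if it has a certificate of negative rate and some finite degree. Part (a) also strengthens the conclusion of the fixed-norm test: under Assumption 3 it implies robust contraction, although a small input can destroy its saltation inequality.

## V. Applications

We apply the results to a family of periodic systems in which the rates differ.

**Theorem 3.** *For every $a>0$ there are periodic systems satisfying Assumptions 1–4, with $\nu=1$, of the following two kinds.*

*(a) For any $b>0$, a planar system with $c_{\rm traj}=-\infty$ and $c_{\rm rob}=c_{\rm met}=\log b-a$.*

*(b) For any $n\ge2$, an $n$-dimensional system with*
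$$c_{\rm met}=-a,\qquad c_1=-a+\tfrac12\log n,\qquad c_k\ge-a+\delta_{n,k}\quad(k\ge1),$$
*where $\delta_{n,k}>0$ does not depend on $a$.*

For $b>e^a$, the first system is contractive but has no certificate of negative rate. For $a<\delta_{n,k}$, the second is robustly contractive but has no certificate of negative rate and degree $2k$.

### A. Resets given by a piecewise-linear map

Let $P:\mathbb R^n\to\mathbb R^n$ be continuous and equal to a linear map $A_e$ on each closed chamber $e$ of a nonempty finite arrangement of hyperplanes $\{h_l\cdot x=0\}$. Suppose that $\Gamma\circ P\le\Gamma$ for a Lipschitz, positively homogeneous function $\Gamma$ that is positive away from zero.

Scale the $h_l$ so that $\omega(x):=\sum_l|h_l\cdot x|\le\min\{1/2,1/a\}$ on $\{\Gamma\le1\}$. Let $\ell_e$ be the linear function that equals $\omega$ on chamber $e$. Then $\ell_e\le\omega$, with equality exactly on that chamber.

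Take two modes, $0$ and $1$, both with $\dot x=-ax$. Each chamber gives an edge from $0$ to $1$, with
$$g_e=-\sin2\pi t-\ell_e(x),\qquad R_e=A_ex,\qquad G_e=X_0\cap\{g_e=0\}.$$
One edge returns from $1$ to $0$ with the identity reset. Its guard function is a smooth $1$-periodic function of $t$ alone, positive on $[-1/8,3/4)$ and with a simple zero at $3/4$. Let $C$ consist of the points of $X$ with $\Gamma(x)<1$ and with $t$, modulo one, in $(-1/3,1/8)$ for mode $0$ and in $(-1/8,3/4]$ for mode $1$.

The assumptions hold for the following reasons.

1. In $\overline C$, mode $0$ resets at times in $[-1/12,0]$ modulo one, where $\dot g_e\le-\sqrt3\,\pi+1<0$.
2. Resets land off the guard and occur twice per period. All enabled edges from mode $0$ produce $P(x)$.
3. Along arcs with small inputs, $\Gamma$ increases at rate at most $-a\Gamma+\operatorname{Lip}(\Gamma)|u|$. Resets do not increase it. Hence $C$ is trapping, and Remark 2 applies.
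4. The flow preserves chambers, and each chamber is the closure of its interior.

Since $A_e$ commutes with the vector field, $\Xi_e=A_e$. The trajectory $x=0$ meets one tie per period, at which every edge from mode $0$ is enabled. Thus $\nu=1$, and each $e^{-a}A_e$ is a one-period transition matrix along this trajectory.

### B. Contraction without a certificate

*Proof of Theorem 3(a).* Let $P(x_1,x_2)=b(x_2^+,-x_1^+)$. Then $P^3=0$, and we may take $\Gamma(x)=\max\{|x|,|Px|,|P^2x|\}$. Any two trajectories in $C$ coincide after five time units. Over shorter times, Proposition 1 gives a uniform Lipschitz bound. Hence (4) holds for every $c$.

All $A_e$ have norm at most $b$, and on the positive quadrant $A_e$ is $b$ times a rotation. Thus $c_{\rm var}=\log b-a$. Apply Theorem 2(a),(d). ∎

### C. The Riemannian loss is attained

*Proof of Theorem 3(b).* Consider the pairs $(i,v)$ with $1\le i\le n$ and $v\in\{\pm1\}^n$, $v_1=1$. Choose distinct vectors $r_{i,v}$ with $|r_{i,v}|_\infty=1$ and $i$-th coordinate zero. This is possible for every $n\ge2$. Put
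$$b_{i,v}(x)=\tfrac13\Big(\delta|x|_\infty-\big|x-|x|_\infty r_{i,v}\big|_\infty\Big)^+,$$
with $0<\delta\le1$ so small that the supports meet only at zero. Define
$$P(x)=\sum_{i,v}\operatorname{median}\{-b_{i,v}(x),\,x_i,\,b_{i,v}(x)\}\;v .$$

This map is built from linear functions by sums, maxima, and minima, so it is linear on the chambers of a central arrangement. Each summand is $1$-Lipschitz for $|\cdot|_\infty$, and near any nonzero point at most one summand is nonzero. Hence every $A_e$ is nonexpansive for $|\cdot|_\infty$. We may take $\Gamma=|\cdot|_\infty$, and this norm is a certificate of rate $-a$.

Near $r_{i,v}$ we have $P(x)=x_iv$. So the $A_e$ include all the maps $w\mapsto w_iv$, a rank-one family of the kind used in [12].

Suppose $N$ is a certificate of rate $c$ and degree $p=2k$, and put $\rho=e^{c+a}$. The forms $V_l=N^p(l-\frac14,0,\cdot)$ in mode $0$, for $l\ge1$, satisfy $V_{l+1}(A_ew)\le\rho^pV_l(w)$. By uniformity, their Cesàro means have a convex, positive definite limit point $\bar V$. Since $\bar V$ is even,
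$$|w_i|^p\,\bar V(v)\le\rho^p\,\bar V(w)\qquad\text{for all }i,\ w,\text{ and }v\in\{\pm1\}^n.\tag{10}$$

For $p=2$, write $\bar V(w)=w^\top Qw$. Take $w$ to be the $i$-th coordinate vector and average (10) over $v$. This gives $\operatorname{tr}Q\le\rho^2Q_{ii}$. Summing over $i$ gives $\rho^2\ge n$, so $c_1\ge-a+\frac12\log n$. Together with $c_{\rm met}\le-a$ and Theorem 2(b), this proves both equalities.

For general $p$, normalize so that $\max_v\bar V(v)=1$. Convexity and (10) give
$$\rho^{-p}|w|_\infty^p\le\bar V(w)\le|w|_\infty^p .$$
The forms of degree $p$ are a closed subspace of the continuous functions on the sphere, and this subspace does not contain $|w|_\infty^p$. Therefore $\log\rho\ge\delta_{n,k}$ for some $\delta_{n,k}>0$. ∎

## VI. Necessity

To recover derivative bounds from (4), we must account for shortcuts through resets. These can make $d_t$ smaller than the Euclidean distance even far from the guard. Assumptions 1–3 hold throughout this section.

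**Lemma 5.** *Let $\kappa=e^{-L}/(2\Lambda)$. For every $(t,y)\in C\setminus G$,*
$$d_t(y,y')\ge\kappa|y-y'|\quad\text{for all }y'\text{ sufficiently near }y.$$

*Proof.* Choose $h\in(0,1]$ so that the trajectory $y(\tau)$ from $(t,y)$ avoids the guard on $[t,t+h]$. For $\rho>0$, let $q(\tau,x)=\min\{\rho,|x-y(\tau)|\}$ in the mode of $y$, and $q=\rho$ in the other modes. On $C(t)$ define
$$H(x)=\frac1h\int_t^{t+h}q(\tau,\phi(\tau,t,x))\,d\tau .$$
This function is constant on classes of $\sim_t$. It is continuous by Lemma 1 and dominated convergence.

Take a complete execution from $x$ on $[t,t+h]$. At nearby points $x'$ that admit the same word, Lemma 2 shows that $H$ agrees with
$$\widetilde H(x')=\frac1h\sum_i\int_{t_i(x')}^{t_{i+1}(x')}q(\tau,x_i(\tau,x'))\,d\tau .$$
On shrinking neighborhoods of $x$, the Lipschitz constants of $\widetilde H$ have limit at most
$$\Lambda+\frac{2\rho}{h}\sum_i\|Dt_i(x)\|.$$
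By (1), Assumption 3, and transversality, this sum is bounded independently of $x$ and of the execution. Choose $\rho$ so that the whole expression is always less than $2\Lambda$.

Applying Lemma 3 along curves, as in Proposition 1, gives $|H(x)-H(x')|\le2\Lambda\,d_t(x,x')$. Finally, $H(y)=0$, while $H(y')\ge e^{-L}|y-y'|$ for $y'$ near $y$. ∎

Call an execution on $[s,t]$ from $(s,x)\in C\setminus G$ *regular* if it is complete and every $x'$ near $x$ has an execution on $[s,t]$ with the same word. For a regular execution, $\phi(t,s,\cdot)=\psi$ near $x$, by Lemma 2. Also $d_s(x,x')\le|x-x'|$ for $x'$ near $x$. Hence (4) and Lemma 5 imply
$$\|\Phi_\chi\|\le\frac K\kappa\,e^{c(t-s)}\qquad\text{for every regular }\chi.\tag{11}$$
The same implication holds for $\mathcal H^u$, with the same $\kappa$, because the distance does not depend on $u$.

*Proof of Theorem 2(c).* Suppose (4) holds with $K\ge1$. Let $\chi$ be an execution in $\overline C$ on $[s,t]$ with $r$ resets at ties. Remove from $[s,t]$ intervals of radius $\delta$ around $s$, $t$, and the times of those resets. Take $\delta<1/2$ so small that the closures of these intervals are disjoint and contain no other reset times.

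At most $r+1$ pieces remain. Each lies in $C$, meets no tie, and has neither a reset nor a guard point at its end times. It is therefore the only execution from its initial point on its time interval. By Lemma 1, it is regular.

Apply (11) to these pieces, and the bound $\Lambda$ to the at most $r+2$ removed pieces. Letting $\delta\to0$ gives
$$\|\Phi_\chi\|\le\Lambda^{r+2}(K/\kappa)^{r+1}e^{c(t-s)} .$$
Since $\nu=0$, for every $\nu'>0$ there is $B'$ with $r\le B'+\nu'(t-s)$. Hence $c_{\rm var}\le c$, and so $c_{\rm var}\le c_{\rm traj}$. Parts (a) and (b) finish the proof. ∎

When ties recur, some products of saltation matrices may never occur along regular executions of $\mathcal H$, as in Section V-B. A small input can make them occur.

**Lemma 6.** *Suppose Assumption 4 holds. Let $\chi$ be an execution in $C$ on $[s,t]$ with neither a reset nor a guard point at times $s$ and $t$. There are arbitrarily small inputs $u$, supported in $(s,t)$, for which $\mathcal H^u$ has a regular execution on $[s,t]$ with transition matrix arbitrarily close to $\Phi_\chi$.*

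*Proof.* Let $\tau_1<\dots<\tau_q$ be the distinct reset times. At $\tau_l$, the execution performs a complete chain $\sigma_l$ from a point $z_l$. Fix disjoint intervals $J_l=[\tau_l-\delta,\tau_l+\delta]\subset(s,t)$.

Assumption 4 gives an open set, arbitrarily near $z_l$, whose points admit the word $\sigma_l$. Flow it backward to time $\tau_l-\delta$, obtaining an open set $O_l$ of states. These backward arcs stay close to $\chi$. They do not meet the guard, since by transversality a solution through a point of $C\cap G$ leaves $X$ immediately afterward.

As the chosen set approaches $z_l$, transversality also shows, successively, that all reset times in $\sigma_l$ tend to $\tau_l$. The chain ends off the guard. Thus every point of $O_l$ has an execution on $J_l$ with word $\sigma_l$, as close to $\chi|_{J_l}$ as we wish. Choose one such execution for each $l$.

On the gap between $J_l$ and $J_{l+1}$, continue the earlier execution forward as $x^-(\tau)$ and the later one backward as $x^+(\tau)$. Both are close to $\chi$, in the same mode $j$. Take a fixed smooth function $\theta$ that increases from $0$ to $1$ and is constant near the ends of the gap. Put
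$$x=(1-\theta)x^-+\theta x^+,\qquad u_j=\dot x-F_j(\tau,x).$$
Set the input to zero in all other modes and outside the gaps. Extend the first and last executions to $s$ and $t$ without input.

As the chosen pieces approach $\chi$, the input tends to zero uniformly. The result is an execution of $\mathcal H^u$ that stays off the guard outside the $J_l$. Nearby initial states also pass through every open set $O_l$, so it is regular. The input vanishes near all resets and does not alter $D_xF_j$. Hence the transition matrix tends to $\Phi_\chi$. ∎

*Proof of Theorem 2(d).* Let $c<c_{\rm var}$. For every $S$, the ratio $\|\Phi_\chi\|e^{-c(t-s)}$ is unbounded over executions as in Lemma 6 with $s>S$. Indeed, any execution in $\overline C$ of duration greater than $S+3$ consists of one of these, an initial piece of duration at most $S+1$, and a final piece of duration at most one. A bound on the ratio would therefore give $c_{\rm var}\le c$.

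Choose such executions on disjoint intervals $[s_i,t_i]$, with $s_i\to\infty$ and with ratios tending to infinity. Given a positive continuous $\varepsilon(t)$, apply Lemma 6 on each interval with an input smaller than $\varepsilon$. The sum $u$ of these inputs is continuous and satisfies $|u|\le\varepsilon$.

The system $\mathcal H^u$ violates (11) for every $K$. So it cannot satisfy Assumptions 1 and 2 together with (4) at rate $c$. This proves $c_{\rm rob}\ge c_{\rm var}$, and parts (a) and (b) complete the proof.

The periodic version of Theorem 2 also follows. Its upper bounds were obtained with periodic certificates and constant $\varepsilon$, while its lower bounds hold without these restrictions. ∎

## VII. Discussion

### A. Ties during transients

Only recurring ties contribute to $\nu$. For a periodic system, extended periodically to negative times, $\nu=0$ whenever no execution in $\overline C$ defined on the whole real line meets a tie. Otherwise, ties would occur arbitrarily long after the start of an execution. Shifting by periods and applying Lemma 1 on increasing intervals would then produce a two-sided execution with a tie. Thus Theorem 2(c) also covers systems whose guards overlap only away from their long-term motion.

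### B. Limitations

Grazing and Zeno behavior are not treated. The converse theorems need Assumption 3, whereas Theorem 1 does not. The smooth metric is obtained by separation, and the proof gives no bound on its derivatives in the state. The degree bound in Theorem 2(b) is shown to be sharp only for $k=1$. The example attaining it uses many guards meeting at one point, and the worst loss for ties of just two guards is not determined here.

## VIII. Conclusion

With state- and time-dependent norms, the infinitesimal test of Burden, Libby, and Coogan becomes exact. Under Assumptions 1–3 it characterizes contraction, using only Riemannian metrics, when ties have zero frequency. Under Assumptions 1–4 it characterizes robust contraction for any tie frequency. Restricting the test to Riemannian metrics costs at most $(\nu/2)\log n$ in rate, and this cost can occur in full.
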